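# Generalized Cross-Validation for High-Dimensional Regression From Dependent Data With Unknown Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the out-of-sample risk of penalized least squares when the $n$ training samples are dependent and the number of features is comparable to $n$. Generalized cross-validation (GCV) is inconsistent in this regime. The known correction for matrix-normal features applies to ridge regression, uses the spectrum of the sample correlation matrix, and requires the noise to be correlated in the same way as the features. We remove these restrictions for jointly Gaussian data. Our estimator filters the training residuals of a single fit, with a filter computed from the hat matrix by solving a linear system. For stationary features its error is $O(n^{-1/2})$ for ridge and the elastic net, which is minimax optimal. For any other strongly convex penalty the error is $O(n^{-1/2}\log n)$. The covariance of the data need only be bounded in operator norm. It may be unknown and non-separable, and no mixing rate is assumed. We also show that block cross-validation is not uniformly consistent over this class, and that no estimator is uniformly consistent if the sample correlations are both unknown and unstructured.

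## I. Introduction

In penalized regression, a coefficient vector $\hat\beta$ is fitted to a feature matrix $X\in\mathbb R^{n\times p}$ and a response $y\in\mathbb R^n$. To tune the penalty or report the quality of the fit, one needs the prediction error of $\hat\beta$ on fresh data. When $p/n$ stays bounded away from zero, the training error misses this quantity by a non-vanishing amount. Let $r=y-X\hat\beta$, and let $H$ be the hat matrix. GCV [1], [2] rescales the training error to
$$\frac{\|r\|^2/n}{(1-\operatorname{tr}(H)/n)^2}.$$
For independent and identically distributed (i.i.d.) samples, GCV is consistent in high dimensions for ridge regression [3]. With Gaussian features it is also consistent for strongly convex penalties [4].

Time series, spatial data and clustered data are not i.i.d. Atanasov, Zavatone-Veth and Pehlevan [5] analyzed ridge regression in the separable model
$$X=K^{1/2}G\,\Sigma^{1/2},\qquad y=X\beta^\circ+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,K'),\tag{1}$$
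where $G$ has i.i.d. standard Gaussian entries and is independent of $\varepsilon$. They showed that GCV fails in this model. They also derived a corrected estimator, CorrGCV, for the matched case $K'\propto K$. This leaves open how to estimate the risk when the noise correlations are mismatched. The same question arises when $K$ is unknown, when the covariance does not factor as in (1), or when the penalty is not quadratic.

Our aim is one risk estimator that handles all four situations at once, at the rate available for i.i.d. data.

### A. Related Work

For i.i.d. Gaussian features, Bellec [4] proved an $n^{-1/2}$ error bound for GCV-type estimators with convex penalties. Approximate leave-one-out (ALO) is analyzed in [6], and in [7] for non-differentiable penalties. These works assume independent samples.

For dependent samples, the closest work is [5]. Luo, Li and Sur [8] give a consistent risk estimator for ridge regression with right-rotationally invariant designs and i.i.d. noise. Ref. [9] computes the limiting error of ridge regression with linearly dependent features in terms of population quantities.

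The classical remedy for dependence is to delete a buffer around the validation samples, as in $h$-block and $hv$-block cross-validation [10], [11]. This relies on correlations being negligible beyond the buffer. Cross-validation over Fourier frequencies was proposed for low-dimensional regression with autocorrelated errors in [12].

Our proofs use several existing ideas.

- Gaussian integration by parts and the second-order Stein formula [13] are used for risk estimation in [4]. Our Theorem 1 and Lemma 2 extend results of [4] to dependent rows.
- The form of the derivative in Lemma 1 appears in [14].
- The relation (6) below is a self-consistent equation of the kind studied for correlated random matrices [15]. There it is used to predict a resolvent from the covariance. We use it to recover a functional of the covariance from an observed resolvent.
- The random linear term that we use for general penalties, and the associated change of variables, are familiar from objective perturbation [16].

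### B. Our Contributions, Outline and Notation

Sec. II states the model. Sec. III defines an estimator for any known linear space that contains the sample correlations. GCV and ALO are the cases of scalar and diagonal matrices, and Toeplitz matrices give a new estimator for stationary data. Sec. IV describes its computation.

The results are in Sec. V. Theorem 1 expresses the risk through filtered residuals under arbitrary Gaussian dependence. Theorem 2 bounds the error of the estimator, and Theorem 3 gives lower bounds. The proofs are in three appendices.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Also, $\langle U,U'\rangle=\operatorname{tr}(U^\top U')$, and $e_t$ is the $t$th coordinate vector. The Jacobian of a map $\psi$ is $\nabla\psi$. For convex $g$, $\operatorname{prox}_g(z)=\arg\min_\beta\{\frac12\|\beta-z\|^2+g(\beta)\}$.

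The letter $C$ denotes constants that may change from line to line. They depend only on the parameters $\kappa,\gamma,\mu$ defined below, and not on $n$, $p$, $g$ or $\mathcal L$.

## II. System Model

Let $n\ge2$, let $x_t^\top$ be the $t$th row of $X$, and let $Z=[X\;\;y]\in\mathbb R^{n\times(p+1)}$.

**(A1)** The vector $\operatorname{vec}(Z)$ is zero-mean Gaussian with covariance $\preceq\kappa I$, and $p\le\gamma n$.

Model (1) satisfies the covariance bound with $\kappa=\|K\|\|\Sigma\|(1+\|\beta^\circ\|^2)+\|K'\|$. So does any zero-mean stationary Gaussian series $\{(x_t,y_t)\}$ whose power spectral density (PSD) matrix has norm at most $\kappa$ at every frequency. Assumption (A1) allows singular covariances. It also allows $y_t$ to depend on features at other times, and later features to depend on $y_t$.

**(A2)** We have $\mu>0$, and $g:\mathbb R^p\to[0,\infty]$ is convex and lower semicontinuous with $g(0)=0$.

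For $w\in\mathbb R^p$, define
$$\hat\beta_w=\arg\min_\beta\Big\{\frac1{2n}\|y-X\beta\|^2+\frac\mu2\|\beta\|^2+g(\beta)-w^\top\beta\Big\}.\tag{2}$$
The usual penalized estimator is $\hat\beta_0$. With $(X',y')$ an independent copy of $(X,y)$, the out-of-sample risk of a vector $\beta$ is
$$R(\beta)=\frac1n E\|y'-X'\beta\|^2 .\tag{3}$$
When the rows of $Z$ share one marginal law, this is the expected squared error on an independent test point. We wish to estimate the random variable $R(\hat\beta_0)$ from $(X,y)$.

By Theorem 3(ii), some structural knowledge is necessary. We use the following.

**(A3)** There is a known linear space $\mathcal L$ of symmetric $n\times n$ matrices such that $\operatorname{Cov}(Xv)\in\mathcal L$ for every $v\in\mathbb R^p$.

If $\{x_t\}$ is stationary, (A3) holds with $\mathcal L$ the symmetric Toeplitz matrices. In model (1) with $K$ known, it holds with $\mathcal L=\operatorname{span}\{K\}$. Assumption (A3) places no condition on $y$.

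Let $B_1,\dots,B_m$ be an orthonormal basis of $\mathcal L$. We measure the size of $\mathcal L$ by
$$\chi=\frac1{\sqrt n}\Big\|\sum_{j=1}^mB_j^2\Big\|_F .\tag{4}$$
This does not depend on the basis. Since $m=\operatorname{tr}\sum_jB_j^2$, we have $m\le n\chi$.

## III. Filtered Generalized Cross-Validation

We distinguish two cases, each of which specifies a vector $w$, a matrix $\hat J$ and a number $\ell$. In both, write $\hat\beta=\hat\beta_w$ and $r=y-X\hat\beta$.

- **Case E (ridge and elastic net).** Here $g=\lambda\|\cdot\|_1$ with $\lambda\ge0$. Take $w=0$ and $\ell=1$. If $\lambda>0$, let $\hat J$ be the diagonal 0–1 matrix that marks the support of $\hat\beta$. If $\lambda=0$, let $\hat J=I$.
- **Case G (general $g$).** Draw $w$ uniformly from the ball of radius $n^{-1/2}$, independently of the data, and take $\ell=\log(en)$. Let $\hat J=\nabla\operatorname{prox}_g(\zeta)$, where $\zeta=(1-\mu)\hat\beta+X^\top r/n+w$. By Lemma 1, this Jacobian exists almost surely.

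For a symmetric matrix $J$ with $0\preceq J\preceq I$, define
$$\begin{aligned}A&=J^{1/2}\big[J^{1/2}(X^\top X+n\mu I)J^{1/2}+n(I-J)\big]^{-1}J^{1/2},\\ H&=XAX^\top,\qquad V=I-H,\qquad M=E_{X'}\big[X'AX'^\top\big].\end{aligned}\tag{5}$$
The expectation is over the independent copy $X'$ only. Unless stated otherwise, these matrices are evaluated at $J=\hat J$. Then $H$ is the usual hat matrix. The matrices $A$, $H$ and $V$ are observable, whereas $M$ depends on the unknown covariance.

Theorem 1 shows that $\|(I+M)r\|^2/n$ is close to the risk, so it suffices to estimate $M$. Two facts make this possible. First, the spectral decomposition of $A$ and (A3) give $M\in\mathcal L$. Second, as Appendix B shows,
$$\operatorname{tr}(BMV)\approx\operatorname{tr}(BH)\qquad\text{for }B\in\mathcal L.\tag{6}$$
We therefore define
$$\hat M=\arg\min_{B\in\mathcal L}\big\{\operatorname{tr}(BVB)-2\operatorname{tr}(BH)\big\},\qquad \hat R=\frac1n\|(I+\hat M)r\|^2.\tag{7}$$
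By Lemma 1, $V\succ0$. Hence $\hat M$ is the unique element of $\mathcal L$ that satisfies
$$\operatorname{tr}(B\hat MV)=\operatorname{tr}(BH)\qquad\text{for all }B\in\mathcal L.\tag{8}$$

## IV. Computation

### A. Closed Forms

For several spaces, (8) can be solved directly. Below, the $f_k$ are the unit-norm discrete Fourier vectors.

| $\mathcal L$ | $n\hat R$ | Interpretation |
|---|---|---|
| multiples of $I$ | $\lVert r\rVert^2/(1-\operatorname{tr}(H)/n)^2$ | GCV |
| diagonal | $\sum_t r_t^2/(1-H_{tt})^2$ | ALO |
| block diagonal | $\sum_b\lVert(I-H_{bb})^{-1}r_b\rVert^2$ | ALO over clusters |
| symmetric circulant | $\sum_k\lvert f_k^*r\rvert^2/(1-f_k^*Hf_k)^2$ | ALO over frequencies |

For $\mathcal L=\operatorname{span}\{K\}$ with $K\neq0$,
$$\hat R=\frac1n\Big\|r+\frac{\operatorname{tr}(KH)}{\operatorname{tr}(K^2V)}\,Kr\Big\|^2.\tag{9}$$
Unlike CorrGCV, this filters the residual before taking its norm. It does not involve $K'$.

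### B. Stationary Features

For $h=0,\dots,n-1$, let $S_h$ be the matrix with entries $[S_h]_{ts}=\mathbf 1\{|t-s|=h\}$.

1. Compute $\hat\beta$, $r$ and $H$.
2. Solve the $n$ equations $\sum_{k=0}^{n-1}\operatorname{tr}(S_hS_kV)\,c_k=\operatorname{tr}(S_hH)$ for $c_0,\dots,c_{n-1}$.
3. Output
$$\hat R=\frac1n\sum_{t=1}^n\Big(r_t+\sum_{s=1}^nc_{|t-s|}\,r_s\Big)^2.\tag{10}$$

*Remark 1.* There is no bandwidth or block length to choose. Each $S_h$ has at most two nonzero entries per row, so steps 2 and 3 cost $O(n^3)$ operations. If $\{x_t\}$ has PSD $S_x(f)$, then $M$ is the Toeplitz matrix with symbol $\operatorname{tr}(AS_x(f))$. The procedure thus estimates the Fourier coefficients of one scalar function, and never the $p\times p$ PSD itself. $\square$

## V. Theoretical Analysis

The first result needs no structure on the dependence.

**Theorem 1.** Under (A1) and (A2),
$$E\,\Big|\frac1n\|(I+M)r\|^2-R(\hat\beta)\Big|\le C\sqrt{\frac{\ell}{n}}.\qquad\bullet$$

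The next result is our main theorem.

**Theorem 2.** Under (A1)–(A3), the estimator (7) satisfies
$$E\,|\hat R-R(\hat\beta_0)|\le C\,\frac{(1+\chi)(\ell+\chi)}{\sqrt n}.\tag{11}$$
In particular, the error is at most $Cn^{-1/2}$ in Case E, and at most $Cn^{-1/2}\log n$ in Case G, in each of the following settings.

(i) The features are stationary with unknown covariance, and $\hat R$ is given by (10).

(ii) The data follow (1), with $K$ known and $K'$, $\Sigma$, $\beta^\circ$ unknown, and $\hat R$ is given by (9). Neither $K$ nor $K'$ need be Toeplitz. $\bullet$

*Remark 2.* Suppose that $x_t$ and $x_s$, $t\ne s$, are independent unless they are adjacent in a known graph of maximum degree $d$. Take the basis consisting of the matrices $e_te_t^\top$ and, for each edge, $(e_te_s^\top+e_se_t^\top)/\sqrt2$. Then $\chi\le1+d/2$, so (11) covers network and clustered data. With $d=0$, it gives the rate $n^{-1/2}$ for ALO with the elastic net when the feature vectors are independent but have different covariances. We do not claim that the dependence of (11) on $\chi$ is sharp. $\square$

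*Remark 3.* Suppose one of $k$ candidate penalties is selected by minimizing $\hat R$. Its risk exceeds the smallest of the $k$ risks by at most twice the largest estimation error. The expected excess is therefore at most $2k$ times the largest of the bounds (11). $\square$

We now turn to lower bounds. An *estimator* is any function of $(X,y)$, possibly randomized.

A *block cross-validation estimator* for ridge regression is a convex combination, with non-random weights, of terms $(y_t-x_t^\top\hat\beta_{\mathcal S})^2$, where
$$\hat\beta_{\mathcal S}=(X_{\mathcal S}^\top X_{\mathcal S}+\nu I)^{-1}X_{\mathcal S}^\top y_{\mathcal S}.$$
In each term, the training set $\mathcal S$ is obtained by deleting an interval of at most $n/2$ indices that contains $t$, and $\nu\in[n\mu/2,n\mu]$. This includes leave-one-out and contiguous folds. It also includes the $h$-block and $hv$-block schemes whose deleted window is at most half of the sample.

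**Theorem 3.** All distributions below satisfy the covariance bound in (A1) with $\kappa=2$.

(i) For every penalty satisfying (A2) and every estimator $\tilde R$, there is a distribution with i.i.d. rows under which $E|\tilde R-R(\hat\beta_0)|\ge1/(4\sqrt n)$.

For the next two parts, let $g=0$, let $p=n$ be even, and let $\mu\ge\mu_0$, where $\mu_0$ is an absolute constant.

(ii) For every estimator $\tilde R$, there is a distribution of the form (1) under which $E|\tilde R-R(\hat\beta_0)|\ge1/(16\mu^2)$.

(iii) There is a stationary Gaussian series, with PSD of norm at most 2, under which every block cross-validation estimator $\tilde R$ satisfies $E[R(\hat\beta_0)-\tilde R]\ge1/(4\mu)$. $\bullet$

*Remark 4.* For $\kappa\ge2$, Theorems 2(i) and 3(i) show that the minimax rate for ridge and the elastic net with stationary features is exactly $n^{-1/2}$. Theorem 3(ii) shows that (A3) cannot be dropped. The series in Theorem 3(iii) depends on $n$. That statement therefore concerns uniformity over the class, and is compatible with consistency of block methods for a fixed mixing process. $\square$

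## VI. Conclusions

Under Gaussian dependence, the risk of penalized least squares is approximately the mean square of a filtered training residual. The filter can be computed from the hat matrix whenever the sample correlations lie in a known linear space of moderate size. This settles risk estimation with mismatched noise in model (1) when $K$ is known or Toeplitz. For ridge and the elastic net, it gives the optimal rate for stationary features with unknown, non-separable covariance.

The proofs use Gaussianity, a bounded covariance and $\mu>0$. They do not cover the pure lasso, or test points that are correlated with the training set. We do not know whether the logarithm in Case G is necessary.

## Appendix A: Technical Lemmas and Proof of Theorem 1

*Coordinates.* Write $Z=\sum_{a=1}^N\xi_aZ_a$, where $\xi\sim\mathcal N(0,I_N)$ and the $Z_a=[X_a\;\;y_a]$ are deterministic. Let $\partial_a=\partial/\partial\xi_a$. By (A1), the map $\xi\mapsto Z$ and its adjoint
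$$\mathcal Z^*(U)=(\langle Z_a,U\rangle)_{a\le N}$$
have norm at most $\sqrt\kappa$, where matrices carry the Frobenius norm. Define
$$\theta=\begin{bmatrix}-\hat\beta\\1\end{bmatrix},\qquad\Gamma=\frac1nE[Z^\top Z],\qquad W=AX^\top,\qquad T=\sum_aX_aWZ_a .$$
Then $r=Z\theta$, $R(\hat\beta)=\theta^\top\Gamma\theta$, $\|\Gamma\|\le\kappa$ and $M=\sum_aX_aAX_a^\top$.

For all matrices $U$ of the appropriate size,
$$\Big\|\sum_aX_aUX_a^\top\Big\|\le\kappa\|U\|_*,\qquad\Big\|\sum_aX_aUZ_a\Big\|\le\kappa\|U\|_* .\tag{12}$$
For rank-one $U$, this follows by testing against unit vectors and using the Cauchy–Schwarz inequality with $\|\mathcal Z^*\|\le\sqrt\kappa$. The singular value decomposition gives the general case.

*Gaussian facts.* We use the Poincaré inequality $\operatorname{Var}(h)\le E\|\nabla h\|^2$. We also use the bound $P(h\ge Eh+Lt)\le e^{-t^2/2}$ for $L$-Lipschitz $h$. Both are in [17].

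For $F:\mathbb R^N\to\mathbb R^N$, let $\mathsf D(F)=\xi^\top F-\operatorname{div}F$. If $F$ is locally Lipschitz and $E\|F\|^2+E\|\nabla F\|_F^2<\infty$, the second-order Stein formula [13] gives
$$E\,\mathsf D(F)^2=E\|F\|^2+E\operatorname{tr}\big((\nabla F)^2\big)\le E\|F\|^2+E\|\nabla F\|_F^2.\tag{13}$$
For scalar $h$, the product rule gives
$$h\,\mathsf D(F)=\mathsf D(hF)+\sum_aF_a\,\partial_ah.\tag{14}$$

*The good event.* Adding a suitable independent Gaussian matrix to $Z$ produces i.i.d. $\mathcal N(0,\kappa)$ entries. Jensen's inequality therefore gives $E\|Z\|\le\sqrt\kappa(\sqrt n+\sqrt{p+1})$. Let
$$\mathcal K=\big\{\xi:\|Z\|\le\sqrt\kappa\,(2\sqrt n+\sqrt{p+1})\big\},\qquad\rho=1+\|Z\|/\sqrt n,$$
and let $\mathcal G$ be the event that the inequality defining $\mathcal K$ is strict. The set $\mathcal K$ is closed, convex and symmetric, and $\rho\le C$ on it. By Gaussian concentration, $P(\mathcal G^c)\le e^{-n/2}$ and $E\rho^{16}\le C$. Hence
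$$E[n\rho^8\,\mathbf 1_{\mathcal G^c}]\le Cne^{-n/4}\le C/\sqrt n.\tag{15}$$

**Lemma 1.** (i) For every $0\preceq J\preceq I$, we have $A\succeq0$ and
$$\|A\|\le\frac1{n\mu},\qquad\|W\|\le\frac1{\sqrt{n\mu}},\qquad\|M\|\le\frac{\kappa\gamma}\mu,\qquad\frac{I}{1+\|X\|^2/(n\mu)}\preceq V\preceq I.$$

(ii) Fix $w$ with $\|w\|\le1$. Then $\|\theta\|\le C\rho$. As functions of $\xi$, $\theta$ is even, $r$ is odd, and both are locally Lipschitz. On $\mathcal K$, $\theta$ is $Cn^{-1/2}$-Lipschitz and $r$ is $C$-Lipschitz.

(iii) In Case G, let $\mathcal B$ be the ball from which $w$ is drawn. For every Borel set $\mathcal U\subset\mathbb R^p$,
$$P(\zeta\in\mathcal U\mid\xi)\le(C\rho^2)^p\,\operatorname{vol}(\mathcal U)/\operatorname{vol}(\mathcal B).$$

(iv) Almost surely, $\hat J$ exists, is symmetric, satisfies $0\preceq\hat J\preceq I$, and
$$\partial_a\hat\beta=A\,(X_a^\top r+X^\top Z_a\theta).\qquad\bullet\tag{16}$$

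*Proof.* (i) The bracket in (5) is $\succeq n\min(\mu,1)I$, so $A$ is continuous in $J$. For $J\succ0$,
$$A=\big(X^\top X+n\mu I+n(J^{-1}-I)\big)^{-1}.$$
By continuity, $0\preceq A\preceq(X^\top X+n\mu I)^{-1}$ for all $J$. This gives the bounds on $A$ and $V$. Also $\|W\|^2\le\|A\|\|H\|$, and the bound on $M$ follows from (12).

(ii) Comparing the objective (2) at $\hat\beta$ and at $0$ gives
$$\frac\mu2\|\hat\beta\|^2-\|\hat\beta\|\le\frac{\|y\|^2}{2n},$$
so $\|\theta\|\le C\rho$. The objective is unchanged under $Z\mapsto-Z$, which gives the parity claims. Let $\bar Z$ be a second data matrix, with minimizer $\bar\beta$. Strong convexity gives
$$\mu\|\hat\beta-\bar\beta\|\le\frac1n\|X^\top Z\theta-\bar X^\top\bar Z\theta\|\le\frac{\|Z\|+\|\bar Z\|}{n}\,\|Z-\bar Z\|\,\|\theta\|.$$
The Lipschitz claims for $\theta$ and for $r=Z\theta$ follow.

(iii) The optimality condition for (2) is $\zeta-\hat\beta\in\partial g(\hat\beta)$, that is, $\hat\beta=\operatorname{prox}_g(\zeta)$. The definition of $\zeta$ then gives $w=\Psi(\zeta)$, where
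$$\Psi(z)=z+\big(X^\top X/n+(\mu-1)I\big)\operatorname{prox}_g(z)-X^\top y/n .$$
This map is $C\rho^2$-Lipschitz. If $\zeta\in\mathcal U$, then $w\in\Psi(\mathcal U)$, a set of volume at most $(C\rho^2)^p\operatorname{vol}(\mathcal U)$.

(iv) Consider Case G. The map $\operatorname{prox}_g$ is the 1-Lipschitz gradient of a convex function. Outside a null set it therefore has a symmetric Jacobian between $0$ and $I$. By (iii), $\zeta$ avoids that null set almost surely. By (ii), $\zeta$ is almost surely differentiable in $\xi$.

Differentiate $n(\zeta-\hat\beta+\mu\hat\beta-w)=X^\top r$ and use $\partial_a\hat\beta=\hat J\partial_a\zeta$. This gives
$$\big[n(I-\hat J)+(X^\top X+n\mu I)\hat J\big]\partial_a\zeta=X_a^\top r+X^\top Z_a\theta .$$
Multiplying on the left by $\hat J^{1/2}$ and solving for $\hat J^{1/2}\partial_a\zeta$ yields (16).

In Case E, fix a sign pattern $s$ and let $J$ be the corresponding value of $\hat J$. On the set where $\operatorname{sign}(\hat\beta)=s$, the vector $\hat\beta$ equals $A(X^\top y-n\lambda s)$, which is smooth in $\xi$ for this fixed $J$. Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree. Differentiating the smooth expression gives (16). $\square$

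For a Lipschitz map $\psi:\mathbb R^N\to\mathbb R^{p+1}$, define
$$\delta[\psi]=Z\psi-\sum_aZ_a\,\partial_a\psi\in\mathbb R^n.$$
Let $L_t$ be the $N\times(p+1)$ matrix of the map $v\mapsto\mathcal Z^*(e_tv^\top)$. Then
$$\delta[\psi]_t=\mathsf D(L_t\psi),\qquad\sum_t\|L_t\psi\|^2=n\,\psi^\top\Gamma\psi,\qquad\sum_tL_tL_t^\top\preceq\kappa I .$$
By cyclicity of the trace,
$$\sum_t\big|\operatorname{tr}\big((L_t\nabla\psi)^2\big)\big|\le\sum_t\|\nabla\psi\,L_t\|_F^2\le\kappa\|\nabla\psi\|_F^2 .\tag{17}$$
The equality in (13) now gives
$$E\|\delta[\psi]\|^2\le\kappa\big(nE\|\psi\|^2+E\|\nabla\psi\|_F^2\big).\tag{18}$$

**Lemma 2.** Let $\psi$ be Lipschitz, with $\|\psi\|\le L$ and $\|\nabla\psi\|_F\le L$ almost everywhere. Then, for an absolute constant $c_0$,
$$E\,\big|\,\|\delta[\psi]\|^2-n\,\psi^\top\Gamma\psi\,\big|\le c_0\,\kappa L^2\sqrt n.\qquad\bullet$$

*Proof.* By scaling, take $\kappa=L=1$. We first smooth $\psi$, so that it can be differentiated twice. With $\xi'$ an independent copy of $\xi$, let
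$$\phi(\xi)=E_{\xi'}\,\psi\big(e^{-1/n}\xi+\sqrt{1-e^{-2/n}}\,\xi'\big).$$
This map has bounded derivatives of all orders, with $\|\phi\|\le1$ and $\|\nabla\phi\|_F\le1$.

Let $b_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $\psi$. Then $\sum_kkb_k=E\|\nabla\psi\|_F^2\le1$. Smoothing multiplies that component by $e^{-k/n}$, so
$$E\|\psi-\phi\|^2=\sum_k(1-e^{-k/n})^2b_k\le\frac1n,\qquad E\|\nabla^2\phi\|_F^2=\sum_kk(k-1)e^{-2k/n}b_k\le n.\tag{19}$$

Put $d=\delta[\phi]$. By (18), $E\|\delta[\psi]-d\|^2\le5$, and both $E\|\delta[\psi]\|^2$ and $E\|d\|^2$ are at most $2n$. Consequently
$$E\,\big|\|\delta[\psi]\|^2-\|d\|^2\big|\le2\sqrt{10n},\qquad nE|\psi^\top\Gamma\psi-\phi^\top\Gamma\phi|\le2\sqrt n .$$
It remains to prove the claim for $\phi$.

Let $F_t=L_t\phi$ and $F=[F_1\cdots F_n]\in\mathbb R^{N\times n}$. Since $Fu=\mathcal Z^*(u\phi^\top)$, we have $\|F\|\le1$ and $\|\partial_aF\|\le\|\partial_a\phi\|$. Differentiating $d_t=\mathsf D(F_t)$ gives
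$$\partial_ad_t=F_{at}+\mathsf D(\partial_aF_t)=F_{at}+\delta[\partial_a\phi]_t .$$
Applying (18) to each $\partial_a\phi$ and using (19), we obtain $E\|\nabla d\|_F^2\le6n$.

Two applications of (14) give
$$\begin{aligned}d_t^2&=\mathsf D(d_tF_t)+\|F_t\|^2+\sum_aF_{at}\,\mathsf D(\partial_aF_t)\\&=\|F_t\|^2+\mathsf D\big(d_tF_t+(\nabla F_t)F_t\big)+\operatorname{tr}\big((\nabla F_t)^2\big).\end{aligned}$$
Summing over $t$ and using (17),
$$\big|\|d\|^2-n\phi^\top\Gamma\phi\big|\le|\mathsf D(U)|+1,\qquad U=\mathcal Z^*\big(d\phi^\top+(\nabla\phi\,F)^\top\big).$$
The bounds on $\phi$ and $F$ give
$$\|U\|\le\|d\|+1,\qquad\|\nabla U\|_F\le\|\nabla d\|_F+\|d\|+\|\nabla^2\phi\|_F+1 .$$
By (13), $E\,\mathsf D(U)^2$ is at most an absolute constant times $n$. $\square$

The next lemma treats a fixed $J$. The one after it transfers such bounds to $\hat J$, which need not depend continuously on the data.

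**Lemma 3.** Fix $0\preceq J\preceq I$, and regard $H$, $M$ and $T$ as functions of $\xi$. Then $H$ and $M$ are $Cn^{-1/2}$-Lipschitz in the Frobenius norm, $T$ is $Cn^{-1/2}$-Lipschitz in the operator norm, and $E\|T\|_F^2\le C$. The constants do not depend on $J$. $\bullet$

*Proof.* Let a dot denote the derivative along a unit vector of $\mathbb R^N$, so that $\|\dot X\|_F\le\sqrt\kappa$. From (5),
$$\dot A=-A\dot X^\top W^\top-W\dot XA,\qquad\dot W=A\dot X^\top V-W\dot XW,\qquad\dot H=V\dot XW+W^\top\dot X^\top V.\tag{20}$$
Lemma 1(i) gives
$$\|\dot A\|_F\le Cn^{-3/2},\qquad\|\dot W\|_F\le Cn^{-1},\qquad\|\dot H\|_F\le Cn^{-1/2}.$$
By (12),
$$\|\dot M\|_F\le\kappa\sqrt{np}\,\|\dot A\|_F\le Cn^{-1/2},\qquad\|\dot T\|\le\kappa\sqrt n\,\|\dot W\|_F\le Cn^{-1/2}.$$

Finally, $T_{tj}=\sum_{i,s}\operatorname{Cov}(X_{ti},Z_{sj})\,W_{is}$. The matrix $W$ is odd in $\xi$, so $ET=0$. Applying the Poincaré inequality to each entry gives
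$$E\|T\|_F^2\le\frac C{n^2}\sum_{t,j,i,s}\operatorname{Cov}(X_{ti},Z_{sj})^2\le\frac C{n^2}\,\kappa^2n(p+1)\le C.\qquad\square$$

**Lemma 4.** Let $\Phi(\xi,J)\ge0$ be continuous. Suppose that, for each fixed $0\preceq J\preceq I$, it is $Ln^{-1/2}$-Lipschitz in $\xi$ and has mean at most $b$. Then
$$\big(E[\Phi(\xi,\hat J)^4\,\mathbf 1_{\mathcal G}]\big)^{1/4}\le b+CL\sqrt\ell.\qquad\bullet$$

*Proof.* For fixed $J$, Gaussian concentration gives $P(\Phi(\xi,J)>b+Lt)\le e^{-nt^2/2}$. We claim that
$$P\big(\mathcal G,\ \Phi(\xi,\hat J)>b+Lt\big)\le\exp(C_1n\ell-nt^2/2),\tag{21}$$
where $C_1$ depends only on $\kappa,\gamma,\mu$. In Case E, $\hat J$ takes at most $2^p$ values, and (21) is a union bound.

In Case G, Lemma 1(ii) gives $\|\zeta\|\le C$ on $\mathcal G$. Define, up to a null set,
$$\mathcal U_\xi=\{z:\|z\|\le C,\ \Phi(\xi,\nabla\operatorname{prox}_g(z))>b+Lt\}.$$
By Lemma 1(iii), the left side of (21) is at most $C^pE\operatorname{vol}(\mathcal U_\xi)/\operatorname{vol}(\mathcal B)$. For each fixed $z$, the matrix $\nabla\operatorname{prox}_g(z)$ is deterministic, so $P(z\in\mathcal U_\xi)\le e^{-nt^2/2}$. By Fubini's theorem, the left side of (21) is at most $(C\sqrt n)^pe^{-nt^2/2}$. This proves (21).

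For $t\ge2\sqrt{C_1\ell}$, the right side of (21) is at most $e^{-t^2/4}$. Integrating this tail proves the lemma. $\square$

*Proof of Theorem 1.* Let $\pi$ be the Euclidean projection onto $\mathcal K$. It is odd and 1-Lipschitz. For fixed $w$, define
$$\tilde\theta=\theta\circ\pi,\qquad\tilde r=r\circ\pi,\qquad\delta=\delta[\tilde\theta].$$
By Lemma 1(ii), $\tilde r$ is odd and, uniformly in $w$,
$$\|\tilde\theta\|\le C,\qquad\|\nabla\tilde\theta\|_F\le C\sqrt{p/n}\le C,\qquad\|\nabla\tilde r\|\le C.\tag{22}$$
On the open set $\mathcal G$, these maps agree with $\theta$ and $r$. Hence (16) gives, almost surely on $\mathcal G$,
$$\delta=r+\sum_aX_a\,\partial_a\hat\beta=(I+M)r+T\theta.\tag{23}$$

Apply (18) and Lemma 2 conditionally on $w$. Apply Lemma 4 to $\Phi=\|T\|$, whose hypotheses hold by Lemma 3. We obtain
$$E\|\delta\|^2\le Cn,\qquad E\big[\,\big|\|\delta\|^2-nR(\hat\beta)\big|\,\mathbf 1_{\mathcal G}\big]\le C\sqrt n,\qquad E[\|T\theta\|^2\mathbf 1_{\mathcal G}]\le C\ell.\tag{24}$$
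By (23), on $\mathcal G$,
$$\big|\|(I+M)r\|^2-nR(\hat\beta)\big|\le\big|\|\delta\|^2-nR(\hat\beta)\big|+2\|\delta\|\|T\theta\|+\|T\theta\|^2 .$$
By (24) and $\ell\le n$, the expectation of the right side over $\mathcal G$ is at most $C\sqrt{n\ell}$.

Both $\|(I+M)r\|^2/n$ and $R(\hat\beta)$ are always at most $C\rho^4$, so (15) controls the contribution of $\mathcal G^c$. $\square$

## Appendix B: Technical Lemmas and Proof of Theorem 2

Let $\mathcal P$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto $\mathcal L$, and let $\Delta=\hat M-M\in\mathcal L$.

**Lemma 5.** We have $\big(E[\|\Delta\|_F^4\mathbf 1_{\mathcal G}]\big)^{1/4}\le C\sqrt{\ell+\chi}$. $\bullet$

*Proof.* Let $\Xi=H-MV$, and first fix $J$. By Lemmas 1(i) and 3, $\Xi$ is $Cn^{-1/2}$-Lipschitz in the Frobenius norm. Since $H=\sum_a\xi_aX_aW$, Gaussian integration by parts and (20) give
$$EH=\sum_aX_a\,E\,\partial_aW=E[MV]-E\Big[\Big(\sum_aX_aWX_a\Big)W\Big].$$
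The matrix in parentheses consists of the first $p$ columns of $T$. Therefore
$$\|E\,\Xi\|_F\le(n\mu)^{-1/2}E\|T\|_F\le Cn^{-1/2}.$$
By the Poincaré inequality,
$$E\|\mathcal P\Xi\|_F^2\le\|E\,\Xi\|_F^2+\sum_{j=1}^m\operatorname{Var}\langle B_j,\Xi\rangle\le\frac{C(1+m)}n\le C(1+\chi).$$

Now take $J=\hat J$. Lemma 4 gives
$$\big(E[\|\mathcal P\Xi\|_F^4\mathbf 1_{\mathcal G}]\big)^{1/4}\le C\sqrt{\ell+\chi}.$$
Choosing $B=\Delta$ in (8) yields $\operatorname{tr}(\Delta^2V)=\langle\Delta,\mathcal P\Xi\rangle$. On $\mathcal G$ we have $V\succeq I/C$, so $\|\Delta\|_F\le C\|\mathcal P\Xi\|_F$. $\square$

Since $\|r\|$ can be of order $\sqrt n$, Lemma 5 alone does not make $\Delta r$ negligible. We also need to know that no unit-norm element of $\mathcal L$ is strongly aligned with the residual. Let $Q$ be the $m\times m$ matrix with entries $Q_{ij}=\tilde r^\top B_iB_j\tilde r$. Then $\|B\tilde r\|^2\le\|Q\|\,\|B\|_F^2$ for every $B\in\mathcal L$.

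**Lemma 6.** We have
$$(E\|Q\|^2)^{1/2}\le C(1+\chi\sqrt n),\qquad E\|\mathcal P(\delta\tilde r^\top)\|_F^2\le Cn(1+\chi).\qquad\bullet$$

*Proof.* Condition on $w$. The vector $\tilde r$ is odd and $C$-Lipschitz. It therefore has mean zero, and the Poincaré inequality gives $E[\tilde r\tilde r^\top]\preceq CI$. Thus, for every deterministic matrix $U$,
$$E\|U\tilde r\|^2\le C\|U\|_F^2 .\tag{25}$$
In particular, $\|EQ\|\le C$. By the Poincaré inequality and (25),
$$\operatorname{Var}(Q_{ij})\le C\,E\|(B_iB_j+B_jB_i)\tilde r\|^2\le C\|B_iB_j\|_F^2 .$$
Moreover,
$$\sum_{i,j}\|B_iB_j\|_F^2=\operatorname{tr}\Big(\Big(\sum_jB_j^2\Big)^2\Big)=n\chi^2.$$
Hence $E\|Q-EQ\|_F^2\le Cn\chi^2$, which proves the first bound.

For the second bound, let $\tilde F=[L_1\tilde\theta\cdots L_n\tilde\theta]$, so that $\|\tilde F\|\le C$. Apply (14) with $h=(B_j\tilde r)_t$ and the vector field $L_t\tilde\theta$, and sum over $t$. This gives
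$$\delta^\top B_j\tilde r=\mathsf D(U_j)+\operatorname{tr}(B_j\nabla\tilde r\,\tilde F),\qquad U_j=\mathcal Z^*(B_j\tilde r\,\tilde\theta^\top).$$
By (13), (22) and (25),
$$E\,\mathsf D(U_j)^2\le\kappa E\Big[\|B_j\tilde r\|^2\big(\|\tilde\theta\|^2+2\|\nabla\tilde\theta\|_F^2\big)+2\|B_j\nabla\tilde r\|_F^2\|\tilde\theta\|^2\Big]\le C.$$
The $n\times n$ matrix $\nabla\tilde r\,\tilde F$ has operator norm at most $C$. By orthonormality of the $B_j$,
$$\sum_j\operatorname{tr}(B_j\nabla\tilde r\,\tilde F)^2\le Cn.$$
Summing over $j$ gives $E\|\mathcal P(\delta\tilde r^\top)\|_F^2\le C(m+n)\le Cn(1+\chi)$. $\square$

*Proof of Theorem 2.* On $\mathcal G$, (23) gives $(I+\hat M)r=\delta-T\theta+\Delta\tilde r$. Since $\Delta\in\mathcal L$, we have $\delta^\top\Delta\tilde r=\langle\Delta,\mathcal P(\delta\tilde r^\top)\rangle$. Therefore, on $\mathcal G$,
$$\begin{aligned}n|\hat R-R(\hat\beta)|\le{}&\big|\|\delta\|^2-nR(\hat\beta)\big|+2\|\delta\|\|T\theta\|+2\|T\theta\|^2\\&+2\|\Delta\|_F\,\|\mathcal P(\delta\tilde r^\top)\|_F+2\|\Delta\|_F^2\,\|Q\| .\end{aligned}$$
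Take expectations over $\mathcal G$, and use the Cauchy–Schwarz inequality with (24) and Lemmas 5 and 6. The result is at most
$$C\Big[\sqrt{n\ell}+\sqrt{n(1+\chi)(\ell+\chi)}+(\ell+\chi)(1+\chi\sqrt n)\Big]\le C\sqrt n\,(1+\chi)(\ell+\chi).$$

To handle $\mathcal G^c$, choose $B=\hat M$ in (8). With Lemma 1(i), this gives
$$\|\hat M\|_F\le C\rho^2\|H\|_F\le C\rho^2\sqrt n.$$
Hence $\hat R+R(\hat\beta)\le Cn\rho^8$ always, and (15) applies.

By strong convexity, $\|\hat\beta-\hat\beta_0\|\le\|w\|/\mu$. Thus $E|R(\hat\beta)-R(\hat\beta_0)|\le C/\sqrt n$, which completes the proof of (11).

It remains to bound $\chi$ in the two settings. Since $\|B_j^2\|_F\le\|B_j\|$, we have $\chi\le n^{-1/2}\sum_j\|B_j\|$. In setting (ii), $m=1$, so $\chi\le1$. In setting (i), take $B_h=S_h/\|S_h\|_F$, for which $\|B_h\|\le\sqrt{2/(n-h)}$. Then
$$\chi\le\frac1{\sqrt n}\sum_{h=0}^{n-1}\sqrt{\frac2{n-h}}\le2\sqrt2.\qquad\square$$

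## Appendix C: Proof of Theorem 3

*Proof of Theorem 3(i).* Let the $x_t\sim\mathcal N(0,I_p)$ and $y_t\sim\mathcal N(0,s)$ all be independent, with $s\in\{1,1+\eta\}$ and $\eta=n^{-1/2}$. Then $R(\hat\beta_0)=s+\|\hat\beta_0\|^2$. The second term is observable, so $\tilde s=\tilde R-\|\hat\beta_0\|^2$ estimates $s$ with the same error.

The Kullback–Leibler divergence of the second law from the first is $\frac n2(\eta-\log(1+\eta))\le\frac14$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of $E|\tilde s-s|$ therefore sum to at least $\eta/2$. $\square$

In the remaining parts, $p=n$ and $\kappa=2$. Hence $E\|X\|^4\le c_4n^2$ for an absolute constant $c_4$. We take $\mu_0=48c_4$.

*Proof of Theorem 3(ii).* Let $\Lambda$ be diagonal, with half of its diagonal entries equal to $1/2$ and half equal to $3/2$. Let $\Omega=O\Lambda O^\top$, where $O$ is a Haar orthogonal matrix. Take $\beta^\circ=0$ and $K'=I$, and consider two mixtures of models of the form (1):
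$$\text{mixture 1: }X=\Omega^{1/2}G,\qquad\text{mixture 2: }X=G\,\Omega^{1/2}.$$
In both, the law of $X$ is invariant under left and right multiplication by orthogonal matrices. The singular values have the same law, because the second matrix is distributed as the transpose of the first. Thus $(X,y)$ has the same law under both mixtures.

Since $\operatorname{tr}\Omega=n$, the risk is $1+\|\hat\beta_0\|^2$ in mixture 1. In mixture 2 it is $1+\hat\beta_0^\top\Omega\hat\beta_0$. With $A=(X^\top X+n\mu I)^{-1}$, the expected risks therefore differ by
$$E_2\operatorname{tr}\big((\Omega-I)AX^\top XA\big).$$
We have
$$\Big\|AX^\top XA-\frac{X^\top X}{(n\mu)^2}\Big\|\le\frac{2\|X\|^4}{(n\mu)^3},\qquad\|\Omega-I\|_*=\frac n2,$$
$$E_2\operatorname{tr}\big((\Omega-I)X^\top X\big)=n\operatorname{tr}(\Lambda^2-\Lambda)=\frac{n^2}4.$$
The difference is thus at least $1/(4\mu^2)-c_4/\mu^3\ge1/(8\mu^2)$.

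Any integrable $\tilde R$ has the same mean under both mixtures, and the claim is trivial for a non-integrable one. So the expected error is at least $1/(16\mu^2)$ under one mixture, and hence for some value of $\Omega$. $\square$

*Proof of Theorem 3(iii).* Let $u_t$, $t\in\mathbb Z$, be i.i.d. $\mathcal N(0,I_{p+1})$, and set
$$(x_t,y_t)=(u_t+u_{t-n/2})/\sqrt2 .$$
The PSD is $(1+\cos(\pi nf))I\preceq2I$. The matrix $X$ is independent of $y$, and $R(\hat\beta_0)=1+\|\hat\beta_0\|^2\ge1$.

Each index $t\le n$ has exactly one partner $t'\le n$ with $|t-t'|=n/2$. Partners have correlation $1/2$, and all other pairs are independent. Consider one term of a block cross-validation estimator. Its deleted interval contains $t$ and has at most $n/2$ indices, so $t'\in\mathcal S$.

Let $A_{\mathcal S}=(X_{\mathcal S}^\top X_{\mathcal S}+\nu I)^{-1}$. Averaging over $y$ first gives
$$E(y_t-x_t^\top\hat\beta_{\mathcal S})^2=1-E[x_t^\top A_{\mathcal S}x_{t'}]+E(x_t^\top\hat\beta_{\mathcal S})^2 .$$
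Since $\|A_{\mathcal S}-I/\nu\|\le\|X\|^2/\nu^2$ and $E[x_t^\top x_{t'}]=n/2$,
$$E[x_t^\top A_{\mathcal S}x_{t'}]\ge\frac n{2\nu}-\frac{c_4n^2}{\nu^2}.$$
Since $\operatorname{Cov}(y)\preceq2I$, we also have $E(x_t^\top\hat\beta_{\mathcal S})^2\le2c_4n^2/\nu^2$. Using $n\mu/2\le\nu\le n\mu$,
$$E(y_t-x_t^\top\hat\beta_{\mathcal S})^2\le1-\frac1{2\mu}+\frac{12c_4}{\mu^2}\le1-\frac1{4\mu}.$$
The same bound holds for any convex combination of such terms. $\square$
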